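# Trade-off capacities of qubit-input channels that no finite block length attains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Zhuang, Hsieh and Shor asked for an explicit channel whose classical-quantum trade-off region is additive while its classical-quantum-entanglement region is not. We show that a qubit under amplitude damping and dephasing is such a channel, along an explicit curve of noise parameters. Moreover, no finite block length in the regularized formula gives its region. A variant with qubit input and qutrit output also has an additive classical-entanglement region. These examples refute both implications between additivity properties that those authors list as true.

The effect appears in quantum communication that consumes one ebit per qubit, plus extra entanglement at a small rate $\epsilon$. Every fixed block length improves on teleportation by $O(\epsilon\ln(1/\epsilon))$. The capacity improves on it by at least $\epsilon^{1-\gamma+o(1)}$, where $\gamma<1/2$ is the damping parameter. For the qutrit-output variant we prove a converse with the same exponent.

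## I. Introduction

The capacity of a classical memoryless channel is an optimization over one channel use [1]. The corresponding formulas for quantum channels can be superadditive [2], [3], and must then be regularized over blocks of uses. This includes the dynamic capacity region, which describes how a channel trades classical communication (C), quantum communication (Q) and entanglement (E) [4], [5].

Following [6], Zhu, Zhuang, Hsieh and Shor [7] asked when additivity for some of these resources forces additivity for more of them. They ruled out most such implications using switch channels, and three cases remained.

- They left open the construction of a channel with additive CQ and superadditive CQE regions.
- They listed "additive Q implies additive QE" as true, citing [8].
- They listed "additive CE and CQ imply additive CQE" as true, citing [9], [10].

We settle all three. The requested channel exists with qubit input and qubit output, and both implications are false. In our examples no finite block length gives the QE or CQE region. Throughout, block length means the number of uses in the entropic formula, not the length of a code. For our qutrit-output family we also determine the exponent that governs the regularized boundary near the teleportation point.

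Earlier work has shown in other settings that long blocks are needed. For each $n$, there is a channel whose positive quantum capacity is invisible at block length $n$ [11], and it can be a qubit depolarizing channel [12]. In those results the channel depends on $n$. The closest result is that of Das [13], who gives one channel, of dimensions $26\to31$, whose classical capacity is attained at no finite block length. Our channels have dimensions $2\to2$ and $2\to3$, and their classical and quantum capacities are single-letter. Regularization also changes the order of growth of their trade-off curve.

The damping-dephasing channel was studied by Siddhu et al. [14]. Our noise parameters lie where their log-singularity test [15] for positive coherent information becomes inconclusive. Our inputs spread one excitation over many qubits. Related symmetric inputs have been used for unassisted quantum communication in [16], [17].

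Section II fixes notation and defines the channels. Section III states the results. Section IV develops the tools, and Section V gives the construction and the bounds. Two lemmas are proved in the appendices.

## II. Preliminaries

All systems are finite-dimensional. Logarithms are natural, and all three rates use the corresponding unit. We write $S$ for entropy, $D$ for relative entropy, $h$ for binary entropy, and $I(R\rangle B)=S(B)-S(RB)$. The outcome of measuring an input qubit in the standard basis is $Z$, and $\Delta$ is dephasing in that basis.

Consider a finite ensemble $\{p(x),\rho_x\}$ of inputs to $\Phi^{\otimes n}$, each purified by a reference $R$. Let $\mathcal C^{(n)}$ be the set of triples $(C,Q,E)$ that satisfy, for some such ensemble,

$$
\begin{aligned}
n(C+2Q)&\le I(RX;B^n),\\
n(Q+E)&\le I(R\rangle B^nX),\\
n(C+Q+E)&\le I(X;B^n)+I(R\rangle B^nX).
\end{aligned}\tag{1}
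$$

Negative rates denote consumption. The right sides are related by

$$
I(RX;B^n)=I(X;B^n)+S(R|X)+I(R\rangle B^nX).\tag{2}
$$

Time sharing makes $\mathcal C^{(n)}$ convex. By Carathéodory's theorem the size of $X$ can be bounded, so the attainable right sides form a compact set.

**Theorem 1** ([4], [5]). *The dynamic capacity region $\mathcal C^{(\infty)}$ is the closure of $\bigcup_{n\ge1}\mathcal C^{(n)}$.*

As in [7], the regions for fewer resources are obtained by setting the other rates to zero. Such a region is *additive* if the corresponding slices of $\mathcal C^{(\infty)}$ and $\mathcal C^{(1)}$ agree. Our additivity statements hold for all signs of the rates.

Let $\chi$ be the one-use Holevo information. Teleportation achieves $(0,\chi/2,-\chi/2)$. For $1\le n\le\infty$, define the *advantage over teleportation*

$$
a_n(\epsilon)=\sup\{Q:(0,Q,-Q-\epsilon)\in\mathcal C^{(n)}\}-\chi/2 .
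$$

Fix $0<\gamma<1/2$, and put $\eta=1-\gamma$ and $\delta=1-2\gamma$.

**Definition 2.** The *critical damping-dephasing channel* is

$$
\mathcal N_\gamma(\rho)=\begin{pmatrix}\rho_{00}+\gamma\rho_{11}&\sqrt\gamma\,\rho_{01}\\ \sqrt\gamma\,\rho_{10}&\eta\rho_{11}\end{pmatrix}.
$$

For this channel we always assume $\gamma\le\eta^2$, that is, $\gamma\le(3-\sqrt5)/2$. A qubit at zero temperature with relaxation time $T_1$ and coherence time $T_2\le T_1$ realizes such a channel at the time $t$ solving $e^{-2t/T_2}=1-e^{-t/T_1}$.

**Definition 3.** The *qutrit-output variant* is

$$
\mathcal M_\gamma(\rho)=\gamma\rho+\eta\rho_{00}|2\rangle\langle2|+\rho_{11}\bigl(\gamma|0\rangle\langle0|+\delta|1\rangle\langle1|\bigr).
$$

On basis inputs it is a binary erasure channel, with erasure probability $\gamma$ and erasure symbol $0$.

## III. Summary of Results

We use the arrow notation of [7]: for example, $Q\not\to QE$ says that additivity of Q does not imply additivity of QE. All constants may depend on $\gamma$.

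| Region | $\mathcal N_\gamma$ (qubit to qubit) | $\mathcal M_\gamma$ (qubit to qutrit) |
|---|---|---|
| C, Q, CQ | additive | additive |
| CE | not determined here | additive |
| QE, CQE | attained at no finite block length | attained at no finite block length |

### A. Double resources

**Theorem 4.** *Let $\Phi$ be $\mathcal N_\gamma$ with $0<\gamma\le(3-\sqrt5)/2$, or $\mathcal M_\gamma$ with $0<\gamma<1/2$.*

1. *The C, Q and CQ regions are additive, and the quantum capacity is zero.*
2. *For each finite $n$ there is $K_n<\infty$ such that $a_n(\epsilon)\le K_n\,\epsilon\ln(1/\epsilon)$ for $0<\epsilon\le1/2$.*
3. *There is $c>0$ such that $a_\infty(\epsilon)\ge c\,(\epsilon/\ln(1/\epsilon))^{1-\gamma}$ for all sufficiently small $\epsilon>0$.*

*In particular, for every finite $n$ we have $a_n(\epsilon)/a_\infty(\epsilon)\to0$ as $\epsilon\to0$. Hence $\mathcal C^{(n)}$ gives neither the QE region nor the CQE region.*

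This proves $Q\not\to QE$. Using the father-protocol formula of [8] for QE leads to the same conclusion, because that formula is the case of trivial $X$ in (1).

**Theorem 5.** *For $\mathcal M_\gamma$ with $0<\gamma<1/2$, and for $0<\epsilon\le1$,*

$$
a_\infty(\epsilon)\le\frac{4}{\gamma\delta}\,\epsilon^{1-\gamma}.
$$

*Thus $a_\infty(\epsilon)=\epsilon^{1-\gamma+o(1)}$, and every exponent in $(1/2,1)$ occurs.*

### B. Triple resources

Theorem 4 proves $CQ\not\to CQE$ in the smallest possible dimensions. The next theorem gives $CE,CQ\not\to CQE$.

**Theorem 6.** *For $0<\gamma<1/2$, the CE region of $\mathcal M_\gamma$ is additive.*

The additivity of Hadamard channels, for which the refuted implication was used in [10], is unaffected. It has a direct proof in [5].

## IV. Framework

Put $\kappa=1$ for $\mathcal N_\gamma$ and $\kappa=\gamma$ for $\mathcal M_\gamma$. Both channels have the dilation $V:A\to BGF$,

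$$
\begin{aligned}
V|0\rangle&=\sqrt\kappa\,|000\rangle+\sqrt{1-\kappa}\,|220\rangle,\\
V|1\rangle&=\sqrt\gamma\,|100\rangle+\sqrt\gamma\,|010\rangle+\sqrt\delta\,|111\rangle .
\end{aligned}\tag{3}
$$

The receiver holds $B$, and the environment holds $GF$. The dilation is symmetric under exchange of $B$ and $G$, so the channels are antidegradable. A phase flip on $A$ is equivalent to a phase flip on $B$ together with a unitary on $GF$.

For an $n$-qubit input $\rho$ purified by $R$, define its *loss* as $L(\rho)=-I(R\rangle B^n)$. Purity and symmetry give

$$
L(\rho)=S(F^n|G^n)=\tfrac12I(R;F^n|G^n).\tag{4}
$$

Thus $L$ is concave and nonnegative.

The outputs of the two basis states form a classical channel of positive capacity $\chi_0$. Let $\pi\in(0,1)$ be its optimal probability of input $1$, and let $\sigma$ be the resulting average output. Both basis outputs have relative entropy $\chi_0$ from $\sigma$. Therefore

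$$
-\operatorname{Tr}\Phi^{\otimes n}(\rho)\ln\sigma^{\otimes n}=n\chi_0+n_0h(\kappa)+n_1h(\gamma),
$$

where $n_z$ is the expected number of qubits of $\rho$ with value $z$. Define the *gain*

$$
g(\rho)=n_0h(\kappa)+n_1h(\gamma)-S(B^n|R).
$$

An ensemble with average output $\bar\sigma$ then satisfies

$$
I(RX;B^n)=n\chi_0+\mathbb E\,g(\rho_X)-D(\bar\sigma\|\sigma^{\otimes n}),\qquad I(R\rangle B^nX)=-\mathbb E\,L(\rho_X).\tag{5}
$$

Both $g$ and $L$ add over tensor products, vanish on basis states, and are invariant under phase flips.

**Lemma 7.** *For $\mathcal M=\mathcal M_\gamma$ and a state $\omega_{AU}$, put $k(\omega)=D(\mathcal M(\omega)\|\mathcal M(\Delta\omega))$. If $U'$ purifies $\omega$, then*

$$
h(\gamma)-S(B|U)=k(\omega)-\eta S(Z|U),\qquad k(\omega)\le\gamma S(Z|U').\tag{6}
$$

*Consequently, with $T_i=G_{<i}F_{<i}G_{>i}$, every $n$-qubit input satisfies*

$$
g(\rho)\le\sum_{i=1}^n\bigl[\gamma S(Z_i|T_i)-\eta S(Z_i|RT_i)\bigr].\tag{7}
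$$

**Proof.** The state $\mathcal M(\Delta\omega)$ is the dephasing of $\mathcal M(\omega)$ on $B$, so $k(\omega)$ is the difference of their entropies. The dephased output is an erasure of $Z$, with conditional entropy $h(\gamma)+\eta S(Z|U)$. This proves the identity.

By Definition 3, $\mathcal M$ is a mixture of the identity, with weight $\gamma$, and a channel that depends only on $\Delta\omega$. Joint convexity gives

$$
k(\omega)\le\gamma D(\omega\|\Delta\omega)=\gamma[S(ZU)-S(AU)]=\gamma S(Z|U').
$$

For (7), expand $S(B^n|R)=\sum_iS(B_i|RB_{>i})$. Apply (6) with $U=RB_{>i}$ and $U'=A_{<i}G_{>i}F_{>i}$. The system $T_i$ is obtained from $U'$ by a channel, so $S(Z_i|U')\le S(Z_i|T_i)$. By symmetry, $S(Z_i|U)=S(Z_i|RG_{>i})\ge S(Z_i|RT_i)$. ∎

**Lemma 8.** *For both channels, $\chi=\chi_0$, and every $n$-use ensemble has $I(X;B^n)\le n\chi$.*

**Proof.** It suffices to consider pure inputs. For $\mathcal M_\gamma$, inequality (7) with trivial $R$ gives $g\le0$, and (5) finishes the proof.

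For $\mathcal N_\gamma$ we use the theorem of Tang, Zhu, Bai and Wang [18, Corollary 6.2]: a qubit-to-qubit channel that maps some pure state to a pure state has additive Holevo information with every channel. Since $\mathcal N_\gamma$ fixes $|0\rangle$, only $n=1$ remains.

A pure input with $\rho_{11}=q$ has output determinant

$$
q\gamma\eta+(\eta^2-\gamma)q(1-q)\ge q\gamma\eta .
$$

A qubit state with determinant $d$ has entropy $\int_0^\infty\ln\bigl(1+\frac{d}{t(1+t)}\bigr)dt$. This function of $d$ is increasing, concave and zero at zero. Hence the output entropy is at least $qh(\gamma)$, which says that $g\le0$. ∎

We need two lower bounds on the loss. The first depends on the block length, and the second does not.

**Lemma 9.** *For either channel and each $n$, there is $c_n>0$ such that $L(\rho)\ge c_n(1-\lambda_{\max}(\rho))$ for all $n$-qubit states $\rho$.*

**Lemma 10.** *Let $J$ be a noisy copy of $Z$ that equals $1$ when $Z=1$ and is a uniform bit when $Z=0$. For $\mathcal M_\gamma$ and every state $\omega_{RAT}$,*

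$$
I(R;F|GT)\ge\theta\,I(R;J|T),\qquad\theta=\gamma\delta/\eta .
$$

*On the left, $A$ is sent through $V$. On the right, it is measured to produce $J$.*

These are proved in Appendices A and B.

## V. Explicit Construction and Bounds

### A. Additive C, Q and CQ

By (4) and Lemma 8, every point of $\mathcal C^{(\infty)}$ satisfies

$$
Q+E\le0,\qquad C+Q+E\le\chi .\tag{8}
$$

The optimal one-use basis ensemble has right sides $(\chi,0,\chi)$ in (1). When $E=0$, the inequalities (8) imply $C+2Q\le\chi$. So this ensemble achieves the whole slice $E=0$. This proves part 1 of Theorem 4.

### B. An upper bound at each fixed block length

Suppose that an $n$-use ensemble achieves $(0,Q,-Q-\epsilon)$. Put $\ell_x=1-\lambda_{\max}(\rho_x)$. The second inequality of (1) and Lemma 9 give $\mathbb E\,\ell_X\le n\epsilon/c_n$. Since $\ell\ln(\epsilon/\ell)\le\epsilon$,

$$
S(\rho_x)\le h(\ell_x)+n\ell_x\le\epsilon+\ell_x\bigl(\ln(1/\epsilon)+n+1\bigr).
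$$

Now (1), (2) and Lemma 8 yield

$$
n(2Q-\chi)\le S(R|X)\le\epsilon+\frac{n\epsilon}{c_n}\bigl(\ln(1/\epsilon)+n+1\bigr).
$$

This proves part 2 of Theorem 4.

### C. Superadditive QE and CQE

We start from the optimal classical ensemble and occasionally add one excitation, spread coherently over all the zeros of the chosen word. Let $0<\xi\le1/n$. For $1\le m\le n$, put $y=m\xi$ and

$$
\tau_m=(1-y)|0^m\rangle\langle0^m|+y|W_m\rangle\langle W_m|,
$$

where $|W_m\rangle$ is the uniform superposition of the strings of weight one.

**Lemma 11.** *For either channel, with $b=2+\ln(1/\gamma)$,*

$$
L(\tau_m)\le\frac{\delta\xi}{\kappa}\Bigl[1+\ln\Bigl(1+\frac{\gamma m}{\delta}\Bigr)\Bigr],\qquad
g(\tau_m)\ge m\xi\Bigl[\gamma\ln\frac1\xi-\eta\ln m-b\Bigr].
$$

**Proof.** The states of the receiver and of the environment are block diagonal in the set $\Sigma$ of positions that do not show the symbol $2$. Write $r=|\Sigma|$ and

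$$
w_\Sigma=\kappa^r(1-\kappa)^{m-r},\qquad\zeta=\xi/\kappa,\qquad v_r=1-y+\gamma r\zeta .
$$

When $\kappa=1$, only the full set occurs. By (3), for $r\ge1$ the receiver's block has eigenvalues $w_\Sigma$ times

$$
v_r,\qquad(\gamma r+\delta)\zeta,\qquad\delta\zeta\quad(r-1\text{ times}).
$$

On the positions in $\Sigma$, the environment's block is supported on $r+2$ orthonormal vectors. These are the all-zero vector, the vector $|W_r\rangle_G|0^r\rangle_F$, and the $r$ vectors with $GF=11$ at one position. Its diagonal entries in this basis are $w_\Sigma$ times

$$
v_r,\qquad\gamma r\zeta,\qquad\delta\zeta\quad(r\text{ times}).
$$

For $r=0$, both blocks consist of the single entry $w_\Sigma v_0$.

The environment's entropy is at most the entropy of these diagonal entries. Subtracting the receiver's entropy gives

$$
L(\tau_m)\le\sum_{\Sigma\ne\emptyset}w_\Sigma\,\zeta\Bigl[\gamma r\ln\Bigl(1+\frac{\delta}{\gamma r}\Bigr)+\delta\ln\Bigl(1+\frac{\gamma r}{\delta}\Bigr)\Bigr].
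$$

The first claim follows because $\sum_\Sigma w_\Sigma=1$.

For the second claim, let $\varphi(t)=-t\ln t$. The entropy of the diagonal entries equals

$$
\sum_\Sigma\Pr(\Sigma)\ln\frac1{w_\Sigma}+\sum_\Sigma w_\Sigma\bigl[\varphi(v_r)+\varphi(\gamma r\zeta)+r\varphi(\delta\zeta)\bigr].
$$

Each position shows $2$ with probability $(1-\xi)(1-\kappa)$. So the first sum is $(m-y)h(\kappa)+y\ln(1/\kappa)$.

In the second sum, $\varphi(v_r)\le1-v_r\le y$, and $r$ has mean $\kappa m$ under $w$. By concavity of $\varphi$, this sum is at most $y+\varphi(\gamma y)+\delta y\ln(1/(\delta\xi))$. Since $\varphi(\gamma)+\varphi(\delta)<1$ and $\kappa\ge\gamma$,

$$
S(RB^m)=S(G^mF^m)\le(m-y)h(\kappa)+y\Bigl[\gamma\ln\frac1y+\delta\ln\frac1\xi+b\Bigr].
$$

Finally, $S(R)=h(y)\ge y\ln(1/y)$ and $n_0=m-y$. Substituting in the definition of $g$ proves the claim. ∎

*The ensemble.* Choose

$$
\xi=(e^{b+1}n^\eta)^{-1/\gamma}.
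$$

Then $n\xi\le1$ because $\eta>\gamma$, and Lemma 11 gives $g(\tau_m)\ge m\xi$ for all $m\le n$.

Draw a word $z$ from the product distribution $p$ with $\Pr(z_i=1)=\pi$. Send $|1\rangle$ at its ones, and send $\tau_m$ on its $m$ zeros if $m\ge1$. Apply an independent uniformly random phase flip to each qubit. The label $X$ consists of $z$ and the flips.

The flips make the average input diagonal. Its distribution is

$$
p(z)\Bigl[1-\xi(n-|z|)+\xi|z|\frac{1-\pi}{\pi}\Bigr]=p(z)\Bigl[1+\frac\xi\pi(|z|-n\pi)\Bigr],
$$

where $|z|$ is the Hamming weight. The chi-square divergence of this distribution from $p$ is $n\xi^2(1-\pi)/\pi$. By data processing, this bounds the relative entropy in (5). Since $\mathbb E\,m=n(1-\pi)$,

$$
\frac1nI(RX;B^n)\ge\chi+(1-\pi)\xi\Bigl(1-\frac\xi\pi\Bigr),\qquad
-\frac1nI(R\rangle B^nX)\le Kn^{-1/\gamma}\ln n
$$

for all $n\ge2$ and a constant $K>0$.

For small $\epsilon$, take $n=\lceil(K\epsilon^{-1}\ln(1/\epsilon))^\gamma\rceil$. Then $n\le1/\epsilon$, so the second quantity is at most $\epsilon$. Also $\xi\le\pi/2$. By (1),

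$$
a_\infty(\epsilon)\ge\frac{(1-\pi)\xi}4\ge c\Bigl(\frac{\epsilon}{\ln(1/\epsilon)}\Bigr)^{\eta}.
$$

This completes the proof of Theorem 4. ∎

### D. Additive CE

We prove Theorem 6. The main step is the following lemma.

**Lemma 12.** *For every $n$-use ensemble for $\mathcal M_\gamma$, there is a one-use ensemble with the same value of $S(R|X)$ per use and at least the same value of $I(RX;B)$ per use.*

**Proof.** Let $|\phi_q\rangle=\sqrt{1-q}\,|00\rangle+\sqrt q\,|11\rangle$ and $k_q=k(\phi_q)$. By (6), this input has gain $k_q\le\gamma h(q)$.

Every $\omega_{AU}$ with $\Pr(Z=1)=q$ has $k(\omega)\le k_q$. To see this, apply a uniformly random phase flip to $A$ and append its value to $U$. This preserves $k$ and makes the marginal on $A$ diagonal. The new state is obtained from $\phi_q$ by a channel on the reference, so data processing applies.

Fix an $n$-qubit input $\rho$. Let $q_i=\Pr(Z_i=1|Z_{<i})$ and $s_i=S(B_{\ge i}|RZ_{<i})$, with $s_{n+1}=0$. The chain rule and (6) give

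$$
\begin{aligned}
s_i-s_{i+1}&=S(B_i|RZ_{<i}B_{>i})+I(Z_i;B_{>i}|RZ_{<i})\\
&\ge h(\gamma)-\mathbb E\,k_{q_i}+\eta S(Z_i|RZ_{<i}B_{>i})+\eta I(Z_i;B_{>i}|RZ_{<i})\\
&=h(\gamma)-\mathbb E\,k_{q_i}+\eta S(Z_i|RZ_{<i}).
\end{aligned}
$$

The reference is pure given $Z^n$, so $S(Z^n|R)=S(Z^n)-S(\rho)\ge0$. Sum over $i$ and average over the ensemble. This gives

$$
\tfrac1n\mathbb E\,g(\rho_X)\le\bar k-\eta(\bar h-P).\tag{9}
$$

Here $P=S(R|X)/n$, while $\bar k$ and $\bar h$ are the means of $k_{q_i}$ and $h(q_i)$ over $X$, a uniform index $i$, and $Z_{<i}$. Also $P\le\bar h$.

Choose $\lambda\in[0,1]$ with $\lambda\bar h=P$. The one-use ensemble draws $(X,i,Z_{<i})$. With probability $\lambda$ it uses $\phi_{q_i}$, and otherwise it uses a basis state that equals $1$ with probability $q_i$. All choices are included in its label.

Its entanglement is $P$. Its mean gain is $\lambda\bar k\ge\bar k-\gamma(\bar h-P)$, which is at least the right side of (9). Its average output is the mean of the dephased one-site marginals of $\bar\sigma$, so that output has entropy at least $S(B^n)/n$. The lemma follows from

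$$
I(RX;B^n)=S(B^n)-nh(\gamma)+\mathbb E\,g(\rho_X).\qquad∎
$$

Now let $(C,0,E)\in\mathcal C^{(\infty)}$. Then $E\le0$ by (8). By (1), (2), Lemma 12 and compactness, some one-use ensemble has values $u=I(RX;B)$ and $P=S(R|X)$ with

$$
C\le u,\qquad C+E\le u-P .
$$

If $E\le-P$, this ensemble achieves the point, because $I(R\rangle BX)\ge-P$.

Otherwise, use it with probability $\lambda=-E/P$, and use the optimal basis ensemble with probability $1-\lambda$. The mixture has entanglement $-E$. Since $u-P\le\chi$, its mutual information is at least

$$
\lambda u+(1-\lambda)\chi\ge u-(1-\lambda)P=u-P-E\ge C .
$$

The first case now applies to the mixture. This proves Theorem 6. ∎

### E. A converse for all block lengths

We prove Theorem 5 by comparing (7) with Lemma 10.

Let $P_0,P_1$ be the unnormalized states of a system $T$ given $Z=0,1$. For $u>0$, define the testing error

$$
f_T(u)=\min_{0\le\Pi\le I}\operatorname{Tr}[u\Pi P_0+(I-\Pi)P_1]=\operatorname{Tr}P_1-\operatorname{Tr}(P_1-uP_0)_+ .
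$$

It is nondecreasing in $u$, and $0\le f_{RT}(u)\le f_T(u)\le u$.

Frenkel's integral formula [19], specialized to matrices $0\le P\le P'$, states that

$$
\operatorname{Tr}P(\ln P-\ln P')=\operatorname{Tr}(P-P')+\int_1^\infty\operatorname{Tr}(P'-sP)_+\frac{ds}{s^2}.
$$

Take $P'=P_0+P_1$. Apply the formula to $P_0$ with $s=1+u$ and to $P_1$ with $s=1+1/u$. Adding the results gives

$$
S(Z|T)=\int_0^\infty\frac{f_T(u)}{u(1+u)}\,du .\tag{10}
$$

For the bit $J$, the conditional operators are $P_0/2$ and $P_1+P_0/2$. Their testing error at parameter $1+2u$ is $f_T(u)+\frac12\operatorname{Tr}P_0$. At parameters below $1$, it does not depend on the side information. So (10) also gives

$$
I(R;J|T)=\int_0^\infty\frac{f_T(u)-f_{RT}(u)}{(1+2u)(1+u)}\,du .\tag{11}
$$

Fix $0<t\le1$ and put $f=f_T(t)\le t$. Express $\gamma S(Z|T)-\eta S(Z|RT)$ by (10), and split the integral at $t$.

- For $u\le t$, discard the negative term and use $f_T(u)\le\min(u,f)$. This part is at most $\gamma f[1+\ln(t/f)]$, read as zero if $f=0$.
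- For $u\ge t$, write the numerator as $\eta(f_T-f_{RT})-\delta f_T$. Use $1/u\le3/(t(1+2u))$, equation (11), and $f_T(u)\ge f$. This part is at most $(3/t)I(R;J|T)-\delta f\ln(1/t)$.

The terms containing $f$ sum to $\gamma f[1+\ln(t^{\eta/\gamma}/f)]$, which is at most $\gamma t^{\eta/\gamma}$. Hence

$$
\gamma S(Z|T)-\eta S(Z|RT)\le\gamma t^{\eta/\gamma}+\frac3t\,I(R;J|T).\tag{12}
$$

By (4) and the chain rule, $2L(\rho)=\sum_iI(R;F_i|G_iT_i)$. Combining this with (7), (12) and Lemma 10, and using $\theta\ge\gamma\delta$, we obtain

$$
g(\rho)\le n\gamma t^{\eta/\gamma}+\frac{6}{\gamma\delta t}L(\rho).
$$

By (1) and (5), every point of every $\mathcal C^{(n)}$ therefore satisfies

$$
C+2Q\le\chi+\gamma t^{\eta/\gamma}-\frac{6}{\gamma\delta t}(Q+E).
$$

This inequality passes to the closure. Set $C=0$, $Q+E=-\epsilon$ and $t=\epsilon^\gamma$. Then

$$
a_\infty(\epsilon)\le\Bigl(\frac\gamma2+\frac3{\gamma\delta}\Bigr)\epsilon^\eta\le\frac4{\gamma\delta}\,\epsilon^\eta .
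$$

This proves Theorem 5. ∎

## VI. Conclusion

Additivity of the CQ and CE regions does not bound the block length needed for the dynamic capacity region, even for a fixed channel with qubit input. If only CQ is required to be additive, ordinary damping and dephasing of a qubit already provide an example.

Several questions remain. We have not decided whether $\mathcal N_\gamma$ has an additive CE region, and our converse covers only $\mathcal M_\gamma$. For $\mathcal M_\gamma$, the two bounds differ by a factor of order $(\ln(1/\epsilon))^{1-\gamma}$. Finally, the constants $K_n$ come from compactness. We do not know whether the block length $\epsilon^{-\gamma+o(1)}$ used in Section V-C is necessary.

## Appendix A: Proof of Lemma 9

We first show that $L(\rho)=0$ forces $\rho$ to be pure. Here $B,G,F$ denote the $n$-fold systems.

Consider $\mathcal N_\gamma$, and suppose $L(\rho)=0$, so that $I(R;F|G)=0$. The equality condition for strong subadditivity [20] gives a decomposition $G=\bigoplus_jG_j'\otimes G_j''$ in which

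$$
\rho_{RGF}=\bigoplus_jp_j\,\alpha^j_{RG_j'}\otimes\beta^j_{G_j''F}.
$$

Any state $\tau$ supported in the support of $\rho$ is obtained by tracing the purification of $\rho$ against a positive operator $Y$ on $R$. Its environment state therefore satisfies

$$
\tau_{GF}=(O\otimes I_F)\rho_{GF},\qquad
O=\bigoplus_j\operatorname{Tr}_R(Y\alpha^j)\,(\operatorname{Tr}_R\alpha^j)^{-1}\otimes I_{G_j''},\tag{13}
$$

with inverses taken on supports. We show that $O$ acts as a scalar on the support of $\rho_G$.

Order binary strings coordinatewise, and let $w$ be a maximal element of $\Omega=\{z:\rho_{zz}>0\}$. Put $M_b=\langle b|_BV^{\otimes n}$. By (3):

- $M_b|z\rangle=0$ unless $z\ge b$;
- $M_b^\dagger|w\rangle_G|w\rangle_F$ is a multiple of $|b\rangle$, and vanishes unless $b\ge w$.

Both $\rho$ and $\tau$ annihilate every $|z\rangle$ with $z>w$. So for $\omega\in\{\rho,\tau\}$,

$$
\omega_{GF}|w\rangle|w\rangle=\delta^{|w|/2}\omega_{ww}M_w|w\rangle
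=\delta^{|w|/2}\omega_{ww}\sum_{v\le w}\gamma^{(|w|-|v|)/2}\delta^{|v|/2}|v\rangle_G|v\rangle_F .
$$

Apply (13) to $|w\rangle|w\rangle$ and compare components in $F$. This gives $O|v\rangle=(\tau_{ww}/\rho_{ww})|v\rangle$ for all $v\le w$. The zero string lies below every maximal $w$, so all these ratios agree.

The support of $\rho_G$ lies in the span of the strings below elements of $\Omega$. Thus (13) makes $\tau_G$ a multiple of $\rho_G$, and the multiple is $1$ by normalization. Since $\mathcal N_\gamma^{\otimes n}$ is an injective linear map, $\tau=\rho$. As $\tau$ was arbitrary, $\rho$ is pure.

For $\mathcal M_\gamma$, the positions showing $2$ are classical information held by both $B$ and $G$. Conditioning on them expresses $L(\rho)$ as an average of losses for tensor powers of $\mathcal N_\gamma$. With positive probability no position shows $2$. The corresponding input is proportional to $\Gamma^{\otimes n}\rho\,\Gamma^{\otimes n}$, where $\Gamma=\operatorname{diag}(\sqrt\gamma,1)$. It has the same rank as $\rho$, so again $L(\rho)=0$ forces purity.

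By compactness, $L$ has a positive minimum $c_n'$ over the maximally mixed states on two-dimensional subspaces. A state $\rho$ with second largest eigenvalue $\lambda_2$ is a mixture that contains such a state with weight $2\lambda_2$. Concavity and nonnegativity give

$$
L(\rho)\ge2\lambda_2c_n'\ge2^{1-n}c_n'\,(1-\lambda_{\max}(\rho)).\qquad∎
$$

## Appendix B: Proof of Lemma 10

We compare relative entropies through a linear map on operators that does not increase second moments. The map need not be positive. Lifts of this kind were used by Zhu and Wang [21] to prove that a quantum capacity vanishes.

*A variational formula.* We use the following form of Kosaki's formula [22]. For states with $\operatorname{supp}\omega\subseteq\operatorname{supp}\nu$,

$$
\begin{aligned}
D(\omega\|\nu)&=\int_0^\infty\Bigl[\frac t{1+t}-\Lambda_t\Bigr]\frac{dt}{t^2},\\
\Lambda_t&=\min_H\bigl[\operatorname{Tr}\nu HH^\dagger+t\operatorname{Tr}\omega(I-H)^\dagger(I-H)\bigr].
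\end{aligned}\tag{14}
$$

To check it, expand $H$ in the matrix units $|\nu_j\rangle\langle\omega_l|$ formed from the two eigenbases. The minimum is $\sum_{j,l}|\langle\nu_j|\omega_l\rangle|^2\,t\omega_l\nu_j/(\nu_j+t\omega_l)$, which can be integrated term by term.

*The lift.* Put $U=RT$. The environment of $\mathcal M_\gamma$ is spanned by $|e_j\rangle=|j\rangle_G|0\rangle_F$ for $j=0,1,2$, and $|e_*\rangle=|1\rangle_G|1\rangle_F$. Define

$$
\Theta=\sqrt{\gamma/\delta}\,\bigl(|e_0\rangle\langle e_*|+|e_*\rangle\langle e_0|\bigr)-(\gamma/\delta)|e_*\rangle\langle e_*| .
$$

Then $\Theta|e_0\rangle=\sqrt{\gamma/\delta}\,|e_*\rangle$ and $\Theta(\sqrt\gamma\,|e_0\rangle+\sqrt\delta\,|e_*\rangle)=\sqrt\gamma\,|e_0\rangle$.

Take an operator $H=\sum_{j,l}|j\rangle\langle l|\otimes H_{jl}$ on $GU$, and a block-diagonal operator $Y=Y_0\oplus Y_1$ on $JU$. Put

$$
m_0=\tfrac12(Y_0+Y_1)-H_{00},\qquad m_1=Y_1-H_{00},
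$$

$$
\widetilde H=\sum_{j,l}|e_j\rangle\langle e_l|\otimes H_{jl}+|e_*\rangle\langle e_*|\otimes H_{11}
+\frac\theta\gamma\bigl[|e_0\rangle\langle e_0|\otimes m_0+\Theta\otimes(m_1-m_0)\bigr].
$$

The map $(H,Y)\mapsto(\widetilde H,H_{00})$ is linear and preserves identities and adjoints. We claim that every input state on $AU$ satisfies

$$
\langle\widetilde H^\dagger\widetilde H\rangle_{GFU}+\theta\langle H_{00}^\dagger H_{00}\rangle_U
\le\langle H^\dagger H\rangle_{GU}+\theta\langle Y^\dagger Y\rangle_{JU}.\tag{15}
$$

By linearity it suffices to consider a vector $|0\rangle\psi_0+|1\rangle\psi_1$. The components of its image under $V$ with $B=0,1,2$ are

$$
\sqrt\gamma\,(|e_0\rangle\psi_0+|e_1\rangle\psi_1),\qquad
(\sqrt\gamma\,|e_0\rangle+\sqrt\delta\,|e_*\rangle)\psi_1,\qquad
\sqrt\eta\,|e_2\rangle\psi_0 .
$$

Introduce the abbreviations

$$
\alpha=2\operatorname{Re}\sum_{z=0}^1\langle H_{00}\psi_z,m_z\psi_z\rangle,\qquad
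\beta_z=\|m_z\psi_z\|^2,\qquad\beta_*=\|(m_1-m_0)\psi_0\|^2 .
$$

Applying $\widetilde H$ and $H\otimes I_F$ to the three components gives

$$
\begin{aligned}
\langle\widetilde H^\dagger\widetilde H\rangle-\langle H^\dagger H\rangle
={}&\theta\alpha+\frac{\theta^2}\gamma(\beta_0+\beta_1)+\frac{\theta^2}\delta\beta_*\\
&+2\theta\operatorname{Re}\langle H_{01}\psi_1,m_0\psi_0\rangle-\delta\|H_{01}\psi_1\|^2-\delta\|H_{21}\psi_1\|^2 .
\end{aligned}
$$

Completing the square bounds the second line by $\theta^2\beta_0/\delta$. Since $\theta(1/\gamma+1/\delta)=1$, the whole expression is at most $\theta(\alpha+\beta_0+\beta_1+\beta_*)$.

On the other side, the parallelogram law gives

$$
\begin{aligned}
\langle Y^\dagger Y\rangle-\langle H_{00}^\dagger H_{00}\rangle
&=\tfrac12\|Y_0\psi_0\|^2+\tfrac12\|Y_1\psi_0\|^2+\|Y_1\psi_1\|^2-\sum_z\|H_{00}\psi_z\|^2\\
&=\alpha+\beta_0+\beta_1+\beta_* .
\end{aligned}
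$$

This proves (15).

*The entropy inequality.* Take the input pair $\omega=\omega_{RAT}$ and $\nu=\omega_R\otimes\omega_{AT}$. For each $t$, let $H$ and $Y$ attain $\Lambda_t$ for their outputs on $GU$ and $JU$. The outputs on $JU$ are block diagonal, so $Y$ can be chosen block diagonal.

Apply (15) to $(H^\dagger,Y^\dagger)$ with input $\nu$, and to $(I-H,I-Y)$ with input $\omega$. This gives

$$
\Lambda_t^{GFU}+\theta\Lambda_t^{U}\le\Lambda_t^{GU}+\theta\Lambda_t^{JU}.
$$

Integrating as in (14), we obtain

$$
I(R;GFT)+\theta I(R;T)\ge I(R;GT)+\theta I(R;JT),
$$

which is the statement of the lemma. ∎
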